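# Curved cuts for numerical radius computation: improved convergence rates under a spectral gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting-plane methods enclose the numerical radius $r(A)$ by solving a sequence of Hermitian eigenproblems. Mitchell showed that their cutting procedures converge linearly, at a rate set by the normalized radius of curvature $\mu$ at an outermost point of the field of values. When this set is a disk centered at the origin, they need on the order of $\varepsilon^{-1/2}$ eigenproblems to reach accuracy $\varepsilon$. We add curved cuts, built from the $p\ge2$ leading eigenpairs of the same Hermitian matrices, and obtain bounds that are valid for every $A$. Suppose that $r(A)$ has multiplicity less than $p$ as an eigenvalue of each of these matrices. Then $O(\log(1/\varepsilon))$ eigenproblems suffice for such a disk, and $O(\log\log(1/\varepsilon))$ suffice in all other cases. If also $p=2$ and there is a single outermost point, with $0<\mu<1$, the enclosure converges with R-order at least $1+\sqrt2$. We further give a cost bound that depends on a spectral gap but not on the dimension. For a small gap and a nearly circular field of values, we prove that it is optimal, up to a constant factor, among deterministic methods using leading eigenpairs. All results count eigenproblems in exact arithmetic.

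**Notation:** $\|\cdot\|$ is the spectral norm, $\preceq$ is the positive semidefinite order, and $\log^+x=\max\{0,\log x\}$. Distances between angles are measured on the circle. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

## 1 Introduction

How large the iterates of $x_{k+1}=Ax_k$ can become, for $A\in\mathbb C^{n\times n}$, is not determined by the eigenvalues of $A$. Better information comes from the *field of values* and the *numerical radius*,
$$W(A):=\{x^*Ax:\|x\|=1\},\qquad r(A):=\max\{|z|:z\in W(A)\},$$
since $\|A^k\|\le2r(A)^k$; see [HJ91, Chapter 1].

Two kinds of iteration are commonly used to compute $r(A)$ with a global guarantee. The level-set method of Mengi and Overton [MO05] converges quadratically, but each step requires all unimodular eigenvalues of a pencil of order $2n$. Uhlig's method [Uhl09], which builds on work of Johnson [Joh78], requires only the largest eigenvalue of one $n\times n$ Hermitian matrix per step. It encloses $W(A)$ in a polygon and repeatedly cuts off an outermost corner.

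Mitchell [Mit20, Mit23] determined how fast such cuts converge. Let $\mu r(A)$ be the radius of curvature of $\partial W(A)$ at an outermost point. Once the supporting line at that point is known, the moduli of the adjacent corners converge linearly with rate $\mu^2/4$ [Mit20, Theorem 4.4]. His optimal cuts avoid refining other corners, and their angles converge linearly with rate $2(1-\sqrt{1-\mu})/\mu-1$ [Mit20, Theorem 5.4]. This rate tends to one as $\mu\to1$. For a *disk matrix*, whose field of values is a disk centered at the origin, the cost grows like $\varepsilon^{-1/2}$.

Here we show that one more eigenvalue per step removes both limitations, provided that it stays separated from $r(A)$. We keep Uhlig's rule for choosing the next angle. The additional eigenvalue certifies a disk on which the largest eigenvalue is holomorphic, and interpolation on this disk gives a curved cut.

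To compare costs, suppose that the second eigenvalue never exceeds $(1-g)r(A)$. Suppose also that $W(A)$ lies in a disk of radius $(1-\delta)r(A)$ touching the circle $|z|=r(A)$ from inside. In Mitchell's model problem [Mit20, Example 4.2], one has $\delta=1-\mu$. For $g\le1/10$ and $\delta,\varepsilon\le g/100$, the best worst-case numbers of eigenproblems for deterministic methods have the following orders.

| Information used at each angle | $\varepsilon\le\delta$ | $\delta\le\varepsilon$ |
|---|---|---|
| Largest eigenpair | $\delta^{-1/2}\bigl(1+\log(\delta/\varepsilon)\bigr)$ | $\varepsilon^{-1/2}$ |
| Two largest eigenpairs, or any larger fixed number | $g^{-1/2}\log(g/\delta)+\log\log(1/\varepsilon)$ | $g^{-1/2}\log(g/\varepsilon)$ |

Our algorithm attains the second row without knowing $g$ or $\delta$. For fixed $g$, this is an exponential improvement in the dependence on both $1/\delta$ and the number of correct digits. The analysis also covers several outermost points, outermost points with $\mu=1$, and multiple eigenvalues.

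Several earlier ideas are close to ours. Uhlig [Uhl09] considered interpolating the largest eigenvalue with Chebfun, without a certified error. Mengi, Yıldırım, and Kılıç [MYK14] optimize eigenvalues globally using quadratic support functions. The subspace methods of [KMMM18, KLV18] converge superlinearly, and the order $1+\sqrt2$ appears in the local analysis of Kressner, Lu, and Vandereycken [KLV18]. However, projection gives only lower bounds on $r(A)$. Sirković and Kressner [SK16] use additional eigenpairs to obtain two-sided bounds on a parameter-dependent eigenvalue, and they prove exponential convergence for a simple eigenvalue sampled at Chebyshev points. What we add is the superlinear convergence of a global enclosure of $r(A)$, the dependence $g^{-1/2}$ on the gap, and matching lower bounds.

We collect preliminaries in §2 and describe the algorithm in §3. Its convergence is analyzed in §4, and the lower bounds are proved in §5. We conclude in §6.

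## 2 The field of values and the cost of enclosing the numerical radius

Let $A\ne0$, write $r=r(A)$, and define
$$H(\theta):=\tfrac12\bigl(e^{-i\theta}A+e^{i\theta}A^*\bigr).$$
The sign of $\theta$ is opposite to that in [Mit20]. Let $\lambda_1(\theta)\ge\dots\ge\lambda_n(\theta)$ be the eigenvalues of $H(\theta)$, and put $h:=\lambda_1$. We use the following standard facts; see [HJ91, Chapter 1] and, for Rellich's theorem (A3), [Kat82, §II.6].

- **(A1)** $W(A)$ is compact and convex, and $h(\theta)=\max_{z\in W(A)}\operatorname{Re}(e^{-i\theta}z)$. Hence $r=\max h$, and $|z|\le h(\operatorname{Arg}z)$ for nonzero $z\in W(A)$.
- **(A2)** $H(\alpha+t)=\cos t\,H(\alpha)+\sin t\,H'(\alpha)$, and $x^*H'(\alpha)x=\operatorname{Im}(e^{-i\alpha}x^*Ax)$.
- **(A3)** The eigenvalues of $H(\theta)$, and an orthonormal basis of eigenvectors, can be labeled so as to be real analytic on $\mathbb R$.

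If an analytic eigenvalue branch is identically $r$, then $A$ is a disk matrix. Otherwise, (A3) shows that $h$ has finitely many maximizers on the circle. Each maximizer $\theta_*$ then has a *contact order*, namely the least integer $m\ge1$ for which $r-h(\theta)$ is bounded below near $\theta_*$ by a positive multiple of $|\theta-\theta_*|^{2m}$.

If $r$ is a simple eigenvalue of $H(\theta_*)$, then $h$ is analytic near $\theta_*$. The radius of curvature of $\partial W(A)$ there is $h+h''$, so
$$h(\theta_*+t)=r\bigl(1-\tfrac12(1-\mu)t^2+O(t^3)\bigr).\tag{1}$$

**Definition 2.1.** Fix $p\ge1$. An *evaluation* at $\theta$ returns $\lambda_1(\theta),\dots,\lambda_p(\theta)$, some corresponding orthonormal eigenvectors $x_1,\dots,x_p$, and the products $Ax_i$ and $A^*x_i$. A *certified method* is a deterministic procedure that accesses $A$ only through evaluations and, for every $A\ne0$ of order at least $p$, returns numbers satisfying
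$$l\le r(A)\le u\le(1+\varepsilon)l.$$

Our cost bounds involve two conditions, with parameters $d\ge1$, $g\in(0,1]$, and $\delta\in[0,1]$:
$$\lambda_{d+1}(\theta)\le(1-g)r\quad\text{for all }\theta,\tag{G}$$
$$h(\theta)\le r\bigl(1-\delta(1-\cos(\theta-\theta_*))\bigr)\quad\text{for some }\theta_*\text{ and all }\theta.\tag{Q}$$
By continuity, (G) holds for some $g>0$ exactly when $r$ is never an eigenvalue of $H(\theta)$ of multiplicity greater than $d$. For $d=1$, it thus requires simplicity only at the global maximizers of $h$.

Condition (Q) is the disk containment described in §1. Every matrix satisfies it with $\delta=0$, and it implies
$$r-h(\theta)\ge\tfrac15\delta r|\theta-\theta_*|^2.\tag{2}$$
We write $\zeta:=\max\{\delta,\varepsilon\}$. Except in Theorem 4.5, we assume that $0<\varepsilon\le1/20$.

## 3 An algorithm with curved cuts

### 3.1 A certified disk of analyticity

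A *patch* consists of an evaluated angle $\alpha$, a number $u\ge r$, and an index $s<p$ with $\lambda_s(\alpha)>\lambda_{s+1}(\alpha)$. In §3.1 and §3.2, we abbreviate $\lambda_i(\alpha)$ to $\lambda_i$ and set
$$\Delta:=\lambda_s-\lambda_{s+1},\qquad q:=u-\lambda_{s+1},\qquad R:=\frac{\Delta}{4\sqrt{qu}},\qquad M(w):=H(\alpha)+wH'(\alpha).$$
By (A2), $M(w)=H(\theta)/\cos(\theta-\alpha)$ when $w=\tan(\theta-\alpha)$.

The usual perturbation bound keeps the leading $s$ eigenvalues separated for $|w|$ of order $\Delta/u$. Scaling the Bauer–Fike argument [BF60] improves this to order $\sqrt{\Delta/u}$ when $q$ and $\Delta$ are comparable.

**Lemma 3.1.** *For complex $w$ with $|w|\le R$, no eigenvalue of $M(w)$ has real part $(\lambda_s+\lambda_{s+1})/2$. Exactly $s$ eigenvalues $\nu_1(w),\dots,\nu_s(w)$, counted with multiplicity, have larger real part, and they lie within $2\Delta/5$ of $[\lambda_s,\lambda_1]$. The function*
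$$P(w,\gamma):=\prod_{i=1}^s(\gamma-\nu_i(w))$$
*is holomorphic in $w$ near the closed disk. On that disk, $|P(w,\gamma)|\le(2q)^s$ whenever $|\gamma-\lambda_1|\le q$.*

*Proof.* Put $t=\sqrt{2q/u}$ and $G=(u+q)I-H(\alpha)\succ0$. By (A2),
$$M(\pm t)\preceq u\sqrt{1+t^2}\,I\preceq(u+q)I.$$
Hence $\pm tH'(\alpha)\preceq G$, and so $tH'(\alpha)=G^{1/2}ZG^{1/2}$ with $\|Z\|\le1$.

If $\nu$ is an eigenvalue of $M(w)$, then $(\nu I-H(\alpha))G^{-1}-(w/t)Z$ is singular. Its first term is normal, and $|w|/t<\Delta/(5q)\le1/5$. Therefore, for some $i$,
$$|\nu-\lambda_i|\le\frac{\Delta}{5q}(u+q-\lambda_i).$$
For $i\le s+1$, these disks have radius at most $2\Delta/5$. The rightmost point of the $i$th disk is an increasing function of $\lambda_i$, so all disks with $i>s$ lie in $\operatorname{Re}\nu\le\lambda_{s+1}+2\Delta/5$.

The stated line thus separates the two groups of disks. The count follows by continuity from $w=0$, and holomorphy follows from that of the Riesz projector. Finally,
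$$|\nu_i(w)-\lambda_1|\le\lambda_1-\lambda_s+2\Delta/5\le q,$$
which gives the bound on $P$. ∎

### 3.2 Computing a curved cut

The *arc* of the patch is $J:=\{\theta:|\theta-\alpha|<\arctan(R/5)\}$. For $\theta\in J$ and $w=\tan(\theta-\alpha)$, we may take $\nu_i(w)=\lambda_i(\theta)/\cos(\theta-\alpha)$. An evaluation at $\theta$ gives $P(w,\gamma)$ and
$$\partial_wP(w,\gamma)=-\sum_{i=1}^s x_i^*H'(\alpha)x_i\prod_{k\le s,\ k\ne i}(\gamma-\nu_k(w)).$$
This formula holds for an analytic choice of eigenvectors. The sum over each eigenspace is a trace, so it holds for every orthonormal choice.

Let $w_j$ range over the evaluated angles in $J$, expressed in the variable $w$. These nodes include $0$. Let $\widehat P(w,\gamma)$ be the Hermite interpolant in $w$ that matches $P$ and $\partial_wP$ at the nodes, and put
$$\omega(w):=\prod_j\left(\frac{5(w-w_j)}{4R}\right)^2.$$
For $|w|<R/5$, each squared factor is at most $1/4$. Define, for $\theta\in J$,
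$$\Gamma(w):=\max\bigl\{\gamma\in[\lambda_1-q,\lambda_1+q]:\widehat P(w,\gamma)\le2(2q)^s\omega(w)\bigr\},$$
$$U(\theta):=\Gamma(w)\cos(\theta-\alpha).$$

**Lemma 3.2.** *The function $U$ is well defined and upper semicontinuous on $J$, and*
$$h(\theta)\le U(\theta)\le h(\theta)+7q\,\omega(w)^{1/s}.\tag{3}$$
*If $s=1$, then $\Gamma=\widehat\nu+4q\omega$, where $\widehat\nu$ is the Hermite interpolant of $\nu_1$. In that case,*
$$U(\theta)-h(\theta)=2q\cos(\theta-\alpha)\,\omega(w)\,b(w),\qquad\tfrac34\le b\le\tfrac{13}4,\quad|b'|\le\frac2R.\tag{4}$$

*Proof.* Hermite's remainder formula [Dav75, §3.6] states that
$$P(w,\gamma)-\widehat P(w,\gamma)=\frac1{2\pi i}\oint_{|z|=R}\prod_j\left(\frac{w-w_j}{z-w_j}\right)^2\frac{P(z,\gamma)}{z-w}\,dz.\tag{5}$$
Both $|z-w|$ and $|z-w_j|$ are at least $4R/5$. Thus $|P-\widehat P|\le\frac54(2q)^s\omega$ for $|\gamma-\lambda_1|\le q$.

Since $P(w,\nu_1(w))=0$, the number $\nu_1(w)$ belongs to the set defining $\Gamma(w)$. Hence $\Gamma\ge\nu_1$, and
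$$(\Gamma-\nu_1)^s\le P(w,\Gamma)\le\tfrac{13}4(2q)^s\omega.$$
This proves (3). Upper semicontinuity holds because the defining inequality is a closed condition and $\gamma$ ranges over a compact interval.

Now let $s=1$. The node $0$ ensures that $\omega\le1/16$, so
$$\widehat\nu+4q\omega\le\lambda_1+\tfrac25q+\tfrac{13}{32}q<\lambda_1+q.$$
Therefore $\Gamma=\widehat\nu+4q\omega$, and (4) holds with $b=2+(P-\widehat P)/(2q\omega)$. Dividing (5) by $2q\omega$ and differentiating under the integral gives $|b'|\le25/(16R)$. ∎

The associated *curved cut* removes the open set
$$\{z\ne0:\operatorname{Arg}z\in J,\ |z|>U(\operatorname{Arg}z)\}.$$
By (3) and (A1), it removes no point of $W(A)$.

### 3.3 The iteration

---

**Algorithm 1** Uhlig's Rule with Curved Cuts

**Input:** $A\ne0$, an integer $2\le p\le n$, and a tolerance $\varepsilon$.

Evaluate at $(\theta_1,\dots,\theta_4)=(0,\pi/2,\pi,3\pi/2)$, and let $\Omega_4$ be the resulting bounding box of $W(A)$. For $k=4,5,\dots$:

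1. Choose a point $c_k\in\Omega_k$ of largest modulus. Set $u_k=|c_k|$ and $l_k=\max_{j\le k}h(\theta_j)$.
2. If $u_k\le(1+\varepsilon)l_k$, return $l_k$ and $u_k$.
3. Evaluate at $\theta_{k+1}=\operatorname{Arg}c_k$.
4. For each $s<p$ with $\lambda_s(\theta_{k+1})>\lambda_{s+1}(\theta_{k+1})$, open a patch with $\alpha=\theta_{k+1}$ and $u=u_k$.
5. Intersect $\Omega_k$ with the half-plane $\operatorname{Re}(e^{-i\theta_{k+1}}z)\le h(\theta_{k+1})$. Apply the curved cut of every patch opened so far, using all evaluated angles in its arc. Call the result $\Omega_{k+1}$.

---

The sets $\Omega_k$ are compact, decrease, and contain $W(A)$. Hence $l_k\le r\le u_k$ for every matrix. Without the curved cuts, the angles are those of Uhlig's method.

Step 1 does not involve $A$. It is a planar semialgebraic problem whose size depends only on $k$ and $p$. For $p=2$, it amounts to maximizing the minimum of finitely many explicit functions of one variable.

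## 4 Convergence rate analysis

We call the angles $\theta_j$ *samples*. For $j\ge5$, define the *discrepancy*
$$D_j:=u_{j-1}-h(\theta_j).$$
The construction gives the following properties.

- **(B1)** $u_{j-1}\cos(\theta_j-\theta_i)\le h(\theta_i)$ for $i<j$. In particular, the algorithm stops before repeating a sample.
- **(B2)** $D_j$ is at least as large as each of $u_{j-1}-r$, $r-h(\theta_j)$, and $u_j-l_j$. The algorithm stops if $D_j\le\varepsilon r/2$, since then $l_j\ge r/2$.
- **(B3)** If $\theta_j$ lies in the arc of an earlier patch, then $D_j\le7q\,\omega(w)^{1/s}$. Here $w$ corresponds to $\theta_j$, and the nodes are all samples in that arc preceding $\theta_j$.

We begin with the effect of the straight cuts.

**Lemma 4.1.** *For $0<\eta\le1$, the samples with $D_j>\eta r$ can be divided into two sets, each with mutual distances at least $\sqrt{2\eta/3}$. In particular, there are at most $16\eta^{-1/2}$ of them.*

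*Proof.* Such a sample satisfies $u_{j-1}>(1+\eta/2)r$ or $h(\theta_j)<(1-\eta/2)r$. For two samples of the same kind, (B1) gives $\cos(\theta_j-\theta_i)\le1-\eta/3$. Now use $1-\cos t\le t^2/2$. ∎

For the next two lemmas, assume (G) with $d<p$. Call a sample *good* if $j\ge5$ and $D_j\le gr/2$. By Lemma 4.1, at most $Cg^{-1/2}$ samples are not good. Set
$$\ell:=\frac{\sqrt g}{60d}.$$

**Lemma 4.2.** *Let $I$ be an arc of length at most $\ell$. Suppose that $\theta_j\in I$ and that $I$ contains $k\ge d$ earlier samples, at least one of which is good. Then*
$$D_j\le7gr\prod_{i<j,\ \theta_i\in I}\left(\frac{|\theta_j-\theta_i|}{e\ell}\right)^{2/d}\le7gr\,e^{-2k/d}.\tag{6}$$

*Proof.* Let $\alpha\in I$ be an earlier good sample, and let $u$ be the upper bound used in its patches. Put $\bar q=u-\lambda_{d+1}(\alpha)$. Then
$$u\le\tfrac32r,\qquad\bar q\ge gr,\qquad\lambda_1(\alpha)-\lambda_{d+1}(\alpha)\ge\bar q-\tfrac12gr\ge\tfrac12\bar q.$$
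Some $s\le d$ therefore has $\Delta\ge\bar q/(2d)$. For this patch, $q\le\bar q$ and
$$R\ge\frac{\sqrt{\bar q/r}}{10d}\ge6\ell.\tag{7}$$
Since $\ell\le1/60$, its arc contains $I$. For two angles $\theta,\theta'\in I$, with coordinates $w,w'$,
$$\frac{5|w-w'|}{4R}\le\frac{5\sec^2\ell}{4R}|\theta-\theta'|\le\sqrt{\frac{gr}{\bar q}}\;\frac{|\theta-\theta'|}{e\ell}.$$
Insert this in (B3) and discard the factors from nodes outside $I$. Because $k\ge s$, we have $\bar q(gr/\bar q)^{k/s}\le gr$. The remaining factors are at most $1/e$, so their exponent $2/s$ can be replaced by $2/d$. ∎

Near a maximizer, a small discrepancy forces the sample to be close to the maximizer. This in turn makes later factors in (6) small.

**Lemma 4.3.** *Let $I$ be the arc of length $\ell$ centered at a maximizer $\theta_*$. Suppose that $r-h(\theta)\ge\beta r|\theta-\theta_*|^{2m}$ on $I$, where $\beta>0$, and set*
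$$B:=\frac d2\log^+\frac{7g}{\beta(\ell/2)^{2m}}.$$
*The number of samples in $I$, counted from the first good one, is at most*
$$B+d+3+\frac{\log\log(1/\varepsilon)}{\log(1+1/(md))}.$$

*Proof.* Denote these samples by $\vartheta_1,\vartheta_2,\dots$ and their discrepancies by $E_1,E_2,\dots$. Write $|\vartheta_j-\theta_*|=\frac\ell2e^{-a_j}$ with $a_j\in[0,\infty]$, so that
$$|\vartheta_j-\vartheta_i|\le\ell e^{-\min(a_i,a_j)}.$$
The functions
$$f_j(a):=\sum_{i<j}\bigl(1+\min(a_i,a)\bigr)-B$$
are concave and nondecreasing. For $j>d$, (B2) and (6) give
$$\beta(\ell/2)^{2m}e^{-2ma_j}\le E_j/r\le7g\exp\bigl(-\tfrac2d(f_j(a_j)+B)\bigr).\tag{8}$$
In particular, $md\,a_j\ge f_j(a_j)$ whenever $a_j$ is finite.

Put $j_0=\lceil B\rceil+d+1$ and $b_j=m^{-1}(1+1/(md))^{j-j_0}$. We claim that, for $j\ge j_0$,
$$f_j(b_j)\ge md\,b_j\qquad\text{and}\qquad a_j\ge b_j.$$
Since $f_j(0)\ge d$ for these $j$, the first inequality holds at $j_0$. Whenever it holds, concavity gives $f_j(a)>md\,a$ for $0\le a<b_j$, and hence $a_j\ge b_j$. It then follows that
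$$f_{j+1}(b_{j+1})\ge f_j(b_j)+b_j\ge(md+1)b_j=md\,b_{j+1},$$
which completes the induction.

By (8), $E_j\le7re^{-2mb_j}$. This is at most $\varepsilon r/2$ once $mb_j\ge\log(1/\varepsilon)$, and the algorithm then stops. ∎

We can now bound the cost of the entire computation.

**Theorem 4.4.** *For every $A\ne0$, Algorithm 1 terminates with $l\le r(A)\le u\le(1+\varepsilon)l$. Let $N$ be its number of evaluations.*

*(i) Under (Q), which always holds with $\delta=0$,*
$$N\le C\zeta^{-1/2}\bigl(1+\log(\zeta/\varepsilon)\bigr).$$

*(ii) Under (Q) and (G) with $d<p$,*
$$N\le\frac{Cd^2}{\sqrt g}\left(1+\log^+\frac g\zeta\right)+\frac{\log\log(1/\varepsilon)}{\log(1+1/d)}.$$

*(iii) Suppose that (G) holds with $d<p$ and that $A$ is not a disk matrix. If $m_1,m_2,\dots$ are the contact orders of the maximizers of $h$, then*
$$N\le C_A+\sum_i\frac{\log\log(1/\varepsilon)}{\log(1+1/(m_id))},$$
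*where $C_A$ depends only on $h$, $g$, and $d$.*

*Proof.* By (B2), every sample other than the first four and the last has $D_j>\varepsilon r/2$. Lemma 4.1 therefore proves termination, and also (i) when $\delta\le\varepsilon$.

If $\delta>\varepsilon$, at most $16\delta^{-1/2}$ samples have $D_j>\delta r$. By (2), those with $\eta r<D_j\le2\eta r$ lie within $\sqrt{10\eta/\delta}$ of $\theta_*$. Their number is at most $C\delta^{-1/2}$, by the separation in Lemma 4.1. Summing over $\eta=\delta/2,\delta/4,\dots$, until $\eta\le\varepsilon/2$, proves (i).

For (ii) and (iii), we cover the circle by arcs of length at most $\ell$. Since only $Cg^{-1/2}$ samples are not good, it suffices to count the samples in each arc from its first good one onward.

Suppose first that $\delta\le\varepsilon$. By (6), each arc contributes at most $Cd(1+\log^+(g/\varepsilon))$ samples. There are at most $Cd/\sqrt g$ arcs, so (ii) follows.

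If $\delta>\varepsilon$, center one arc at $\theta_*$. On either side of it, use at most $L=\lceil\pi/\ell\rceil$ further arcs, the $i$th having distance at least $i\ell/2$ from $\theta_*$. In that arc, (2) gives $D_j\ge\delta ri^2\ell^2/20$. By (6), it contributes at most
$$d+1+\frac d2\log^+\frac{140g}{\delta i^2\ell^2}\le Cd\left(1+\log^+\frac g\delta+\log\frac Li\right)$$
samples. Since $\sum_{i\le L}\log(L/i)\le L$, the total is bounded by the first term in (ii).

For the central arc, apply Lemma 4.3 with $m=1$ and $\beta=\delta/5$. Here
$$B\le Cd\log(2d/\delta)\le Cd^2g^{-1/2}\bigl(1+\log^+(g/\delta)\bigr).$$
This completes (ii).

For (iii), apply Lemma 4.3 at each maximizer whose centered arc of length $\ell$ contains no other maximizer; compactness supplies $\beta>0$. If that arc does contain another maximizer, count only the samples in a smaller centered arc on which the growth bound holds. The proof of Lemma 4.3 is unchanged, since factors may be discarded from (6). Outside these arcs, $r-h$ has a positive lower bound. By (B2) and (6), the number of samples there is bounded independently of $\varepsilon$. ∎

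For one outermost point with $m=d=1$, part (iii) gives R-order at least two. A closer look at Step 1 gives more.

**Theorem 4.5.** *Suppose that $W(A)$ has a unique outermost point $re^{i\theta_*}$, that $r$ is a simple eigenvalue of $H(\theta_*)$, and that $0<\mu<1$. Run Algorithm 1 with $p=2$ and $\varepsilon=0$. Then either it returns $r(A)$ after finitely many evaluations, or there is a constant $c_0>0$ such that*
$$u_k-l_k\le r\exp\bigl(-c_0(1+\sqrt2)^k\bigr)$$
*for all sufficiently large $k$.*

*Proof.* Assume that the algorithm does not stop. Choose coordinates with $r=1$ and $\theta_*=0$, and write $t_j=|\theta_j|$. In this proof, constants may depend on the run, but not on $k$.

By (1), uniqueness of the maximizer, and the fact that $1$ is not a corner of $W(A)$,
$$1-h(\theta)\ge c\theta^2,\qquad h(\theta)-\cos\theta\ge c\theta^2\qquad(|\theta|\le\pi).\tag{9}$$
Condition (G) holds with $d=1$. By Lemmas 4.1 and 4.2, all but finitely many samples are good, and $t_j\to0$.

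Let $\sigma_k=\min_{j\le k}t_j$. In (6), retain the factor from a sample attaining $\sigma_k$ and bound the others by $1/e$. For large $k$, this gives
$$ct_{k+1}^2\le D_{k+1}\le Ce^{-2k}(t_{k+1}+\sigma_k)^2.$$
Thus $t_{k+1}\le Ce^{-k}\sigma_k$ and $D_{k+1}\le Ce^{-2k}\sigma_k^2$. Since the algorithm does not stop, $\sigma_k>0$. Consequently, for large $k$,
$$\sigma_k=t_k,\qquad t_{k+1}\le Ce^{-k}t_k,\qquad D_{k+1}\le Ce^{-2k}t_k^2.\tag{10}$$

We claim that, for a suitable $C_1$ and large $k$, the real point
$$z:=1+D_{k+1}\bigl(1-C_1k\,t_{k+1}/t_k\bigr)$$
belongs to $\Omega_k$. By (10), it lies in $[1,1+D_{k+1}]$. It survives every straight cut, because (9) and (10) give $h(\theta_j)-\cos\theta_j\ge D_{k+1}$ for $j\le k$.

Now consider any curved cut used in $\Omega_k$ whose arc contains $0$. By (7), the radii $R$ of all patches have a positive lower bound. Their centers tend to $0$, so for large $k$ every such arc also contains $\theta_{k+1}$.

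Between $0$ and $\theta_{k+1}$, every node of the cut is at distance at least $t_k/2$. Hence (4) bounds the absolute logarithmic derivative of $U-h$ there by $C_1k/t_k$. Since $c_k\in\Omega_k$, we have $(U-h)(\theta_{k+1})\ge D_{k+1}$. It follows that $U(0)\ge z$, which proves the claim.

The choice of $c_k$ now gives $h(\theta_{k+1})+D_{k+1}\ge z$. Together with (9), this yields
$$t_{k+1}\le Ck\,D_{k+1}/t_k.\tag{11}$$

Fix a large $k_0$, and put $y_j=2t_j/\ell$ and $Y_k=\prod_{j=k_0}^ky_j<1$. By (6) and (10),
$$D_{k+1}\le Ce^{-2(k-k_0)}Y_k^2.$$
For large $k$, (11) therefore gives $y_{k+1}\le Y_k^2/y_k=Y_kY_{k-1}$. The positive numbers $S_k=-\log Y_k$ then satisfy
$$S_{k+1}\ge2S_k+S_{k-1},$$
and so $S_k\ge c(1+\sqrt2)^k$. The result follows from $u_{k+1}-l_{k+1}\le D_{k+1}\le CY_k^2$. ∎

## 5 Lower bounds on the cost

Let $\mathcal C(g,\delta)$ be the class of nonzero matrices, of all orders, satisfying (Q) and (G) with $d=1$. Our examples use
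$$K=\begin{bmatrix}0&2\\0&0\end{bmatrix},$$
for which $H(\theta)$ has eigenvalues $\pm1$ at every angle.

We first show that a second eigenpair is necessary. The counting argument is the familiar one from univariate Lipschitz optimization; compare [HJL91].

**Proposition 5.1.** *Let $0\le\delta\le1/36$. On the matrix $(\delta I+(1-\delta)K)\oplus[\delta]\in\mathcal C(1/2,\delta)$, every certified method with $p=1$ makes at least $c\zeta^{-1/2}(1+\log(\zeta/\varepsilon))$ evaluations.*

*Proof.* Here $r=1$ and $h(\theta)=1-\delta(1-\cos\theta)$. Let $\theta_1,\dots,\theta_N$ be the evaluated angles. Replacing the last diagonal entry by any $z$ with $\operatorname{Re}(e^{-i\theta_j}z)<h(\theta_j)$ for all $j$ changes no answer. This open set of values $z$ must therefore lie in $|z|<1+\varepsilon$.

Hence every angle $\theta$ satisfies $(1+\varepsilon)\cos(\theta-\theta_j)\ge h(\theta_j)$ for some $j$. With $b(\theta)=\sqrt{\varepsilon+\delta\theta^2}$ on $[-\pi,\pi]$, this implies $|\theta-\theta_j|\le3b(\theta_j)$.

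The function $b$ is $\sqrt\delta$-Lipschitz on the circle, so $b\ge b(\theta_j)/2$ on that arc. Thus
$$12N\ge\int_{-\pi}^{\pi}\frac{d\theta}{\sqrt{\varepsilon+\delta\theta^2}}\ge c\zeta^{-1/2}\bigl(1+\log(\zeta/\varepsilon)\bigr).\qquad∎$$

Next we show that two eigenpairs already give the best order. The proof uses resisting oracles in the sense of Nemirovski and Yudin [NY83].

**Theorem 5.2.** *Let $p\ge2$, $0<g\le1/10$, and $\zeta\le g/100$. For every certified method, there are a matrix in $\mathcal C(g,\delta)$ and valid answers to its evaluations for which it makes at least*
$$c\left(\frac1{\sqrt g}\log\frac g\zeta+\log\log\frac1\varepsilon\right)$$
*evaluations. Hence, in this range, Algorithm 1 has optimal worst-case cost on $\mathcal C(g,\delta)$ up to an absolute factor.*

*Proof.* We establish the two terms separately.

*The first term.* Let $k$ be the largest integer smaller than $\log(g/(9\zeta))/(6\sqrt g)$. Choose $\kappa>0$ with $1/\cosh\kappa=1-3g$, so that $\kappa\le3\sqrt g$. For a large integer $M$, set
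$$\beta=\frac1{2\cosh\kappa},\qquad\xi_j=\sinh((M+1-j)\kappa)\quad(1\le j\le M),\qquad\xi_0=\sqrt{\xi_1(\xi_1-\beta\xi_2)}.$$
Let $T$ be the symmetric tridiagonal matrix of order $M+1$ with zero diagonal and off-diagonal entries $\xi_0/\xi_1,\beta,\dots,\beta$. Then $T\xi=\xi$. Since $\xi>0$, the largest eigenvalue of $T$ is $1$. Deleting the first row and column and using interlacing shows that its other eigenvalues are at most $2\beta=1-3g$.

Let $S$ be strictly upper triangular with $S+S^*=2T$, and take
$$A=(\delta I+(1-\delta)S)\oplus\bigoplus_{i=1}^{p-1}(1-g)K.$$
The first block of $H(\theta)$ has largest eigenvalue $1-\delta(1-\cos\theta)>1-g$, with unit eigenvector
$$x(\theta)=(\xi_je^{ij\theta})_{j=0}^M/\|\xi\|.$$
Its other eigenvalues are less than $1-2g$. Thus $A\in\mathcal C(g,\delta)$ and $r(A)=1$.

Suppose that the method stops after at most $k$ evaluations. Let $V$ be the span of the vectors $x(\theta_j)$ it has received. The average of $x(\theta)x(\theta)^*$ over the circle is $\operatorname{diag}(\xi_j^2)/\|\xi\|^2$. The average of $\operatorname{dist}(x(\theta),V)^2$ is therefore at least the sum of all but the $k$ largest diagonal entries. Since $\xi_0\le\xi_1$, that sum is at least
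$$\frac{\sum_{j=1}^{M-k}\sinh^2(j\kappa)}{2\sum_{j=1}^M\sinh^2(j\kappa)},$$
which tends to $\frac12e^{-2k\kappa}$ as $M\to\infty$. If $M$ was chosen large enough, there are thus an angle $\psi$ and a unit vector $y\perp V$ with
$$|y^*x(\psi)|^2\ge\tfrac13e^{-2k\kappa}>3\zeta/g.$$

Add $ge^{i\psi}yy^*$ to the first block of $A$. This perturbation and its adjoint annihilate $V$. At every angle, the second eigenvalue of that block remains below $1-g$. All previous answers are therefore still valid. However, the new numerical radius exceeds $1-2\delta+3\zeta\ge1+\varepsilon$, which contradicts the returned upper bound. The method must make at least
$$k+1\ge\frac{\log(g/(9\zeta))}{6\sqrt g}\ge\frac{\log(g/\zeta)}{12\sqrt g}\tag{12}$$
evaluations.

*The second term.* Fix $N\ge1$ and let $X_0=(\frac14I+\frac34K)\oplus0_N$. Let $v_0$ be a coordinate vector of its first block, and let $v_1,\dots,v_N$ be those of its zero block. We use matrices
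$$A=X\oplus\bigoplus_{i=1}^{p-1}\tfrac14K$$
with $X$ close to $X_0$.

For $X_0$, the largest eigenvalue of $H(\theta)$ is $(3+\cos\theta)/4\ge1/2$, and all others are nonpositive. This gap does not depend on $N$. Perturbation theory for a simple eigenvalue and the implicit function theorem therefore give absolute constants $0<\eta_0\le1/8$ and $L\ge1$ such that the following hold on the ball $\|X-X_0\|\le\eta_0$.

- At each angle, the block belonging to $X$ has one eigenvalue above $1/4$, and its other eigenvalues are below $1/4$.
- Its leading unit eigenvector satisfies $|v_0^*x|\ge1/2$.
- We have $|h''|\le1$ and $A\in\mathcal C(1/2,1/8)\subset\mathcal C(g,\delta)$.
- The unique maximizer $\varphi(X)$ lies in $(-1/4,1/4)$, and $|\varphi(X)-\varphi(X')|\le L\|X-X'\|$.

The last two properties use that $h$ is uniformly $C^2$-close to $(3+\cos\theta)/4$ and that $h'$ is Lipschitz in $X$.

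Choose an absolute $\eta\le1/(64L)$, and set $\eta_k=\eta^{7^{k-1}}$ and $\rho_k=4L\eta_k$. Take $\eta$ small enough that $8\rho_1+4\eta_1\le\eta_0$. All matrices below then lie in the ball.

Before the $k$th evaluation, we maintain two candidates $X_k^0$ and $X_k^1$. Both agree with all earlier answers, both vanish in the rows and columns of $v_k,\dots,v_N$, and their maximizers are at least $4\rho_k$ apart. Initially, take $X_1^0=X_0$ and $X_1^1=e^{4i\rho_1}X_0$.

Given $\theta_k$, choose a candidate $X_k$ whose maximizer is at least $2\rho_k$ from $\theta_k+\pi\mathbb Z$. Define
$$X_{k+1}^0=X_k+i\eta_ke^{i\theta_k}(v_{k-1}v_k^*+v_kv_{k-1}^*),\qquad\varphi_k=\varphi(X_{k+1}^0),$$
$$X_{k+1}^1=X_{k+1}^0+i\eta_ke^{i\varphi_k}v_kv_k^*.$$
In $H(\theta)$, these changes add the off-diagonal entries $\eta_k\sin(\theta-\theta_k)$ and the diagonal entry $\eta_k\sin(\theta-\varphi_k)$, respectively.

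Answer the evaluation using $X_{k+1}^0$. The new off-diagonal entries vanish at $\theta_k$, so the leading eigenvector has no components along $v_k,\dots,v_N$. Every later change is confined to those rows and columns. The answer therefore remains valid.

It remains to separate the new maximizers. The changes made after $X_j$ have total norm at most $4\eta_j$, so they move the maximizer by at most $\rho_j$. Hence
$$|\sin(\varphi_k-\theta_j)|\ge\rho_j/2\qquad(j\le k).$$
Let $(\lambda,x)$ be the leading eigenpair for $X_{k+1}^0$ at $\varphi_k$, and write $x_j=v_j^*x$. Let $Z_j$ be the principal block of $H(\varphi_k)$ on $v_j,\dots,v_k$. The eigenvalue equation gives
$$x_j=\bigl[(\lambda I-Z_j)^{-1}\bigr]_{11}\,\eta_j\sin(\varphi_k-\theta_j)\,x_{j-1}.$$
Since $0\prec\lambda I-Z_j\preceq2I$, we obtain $|x_j|\ge\eta_j^2|x_{j-1}|$. Thus
$$\eta_k|x_k|^2\ge\tfrac14\eta_k\prod_{j\le k}\eta_j^4\ge\tfrac14\eta^{7^k-1}\ge4\rho_{k+1}.\tag{13}$$
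The two new candidates have the same Hermitian matrix at $\varphi_k$. For the second, $h'(\varphi_k)=\eta_k|x_k|^2$. As $|h''|\le1$, its maximizer is at least $4\rho_{k+1}$ from $\varphi_k$. This completes the induction.

After $N$ evaluations, both $X_{N+1}^0$ and $X_{N+1}^0+\eta_Ne^{i\varphi_N}v_Nv_N^*$ agree with every answer. If the method stops sooner, we append arbitrary evaluations. By (13), the two numerical radii differ by at least $16\eta^{7^N}$, and both are at most $2$. Hence $N$ evaluations do not suffice when $\varepsilon\le\eta^{7^N}$. At least $\log_7\log(1/\varepsilon)-C$ are needed.

Taking the larger of this bound and (12) proves the stated lower bound. Theorem 4.4(ii), with $d=1$, gives the matching upper bound. ∎

## 6 Conclusion

The linear convergence found by Mitchell cannot be avoided by a certified method that sees only the largest eigenpair at each angle. When $r(A)$ occurs only as a simple eigenvalue, one further eigenpair gives doubly logarithmic cost for every non-disk matrix and logarithmic cost for disk matrices. In the range of Theorem 5.2, the joint dependence on the gap, the shape parameter $\delta$, and the tolerance is optimal up to a constant factor.

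We have not shown that the factor $d^2$ or the order $1+\sqrt2$ is optimal. The gap can be small, in which case Theorem 4.4(i) may be the better bound at moderate accuracy. Finally, we report no numerical experiments. A floating-point implementation would need to include the errors in the computed eigenpairs in the interpolation remainder.
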